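# The minimax risk for the between-period correlation in Gaussian crossover designs with stationary repeated measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study determines how accurately the between-period correlation of a crossover design can be estimated. The responses are jointly Gaussian with a common variance and a Kronecker correlation matrix. The within-period factor is an unknown positive definite Toeplitz matrix, subject to no other condition. Let $L$ be the number of measurements per period and $m$ the number of units minus the number of sequences. For two periods, we prove that every estimator of the Fisher transform of the correlation has maximum mean squared error at least $(m+1)/(m^2L)$. This bound is sharp to second order: the minimax risk is $1/\{(m-1+o(1))L\}$ as $m\to\infty$, uniformly in $L$. Ignorance of the whole within-period correlation therefore costs about one experimental unit. For any number of periods and all $m\ge3$, we also give an exactly unbiased estimator of each transformed correlation with variance at most $1/\{(m-2)L\}$.

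## 1. Introduction

A crossover design gives each experimental unit a sequence of treatments, one per period, so that treatments can be compared within units (Jones and Kenward, 2015). Such trials tend to have few units, and the response is often recorded several times in each period. Table 1 describes the two trials analysed by Cruz, Melo and Martinez (2022).

| Trial | Units $n$ | Sequences $S$ | Periods $P$ | Measurements per period $L$ |
|---|---|---|---|---|
| Blood pressure | 12 | 6 | 3 | 10 |
| Dairy cattle | 8 | 2 | 2 | 3 |

*Table 1. Sizes of two crossover designs with repeated measures.*

For these designs, Cruz et al. use the estimating equations of Liang and Zeger (1986) with correlation matrix $\Psi\otimes R_1$. The between-period matrix $\Psi$ is unstructured. The within-period matrix $R_1$ is selected from a list of stationary forms, such as independence, exchangeable and AR(1). Their theoretical result concerns the consistency of a moment estimator of $\Psi$ as $n\to\infty$. It leaves open how much the repeated measures can contribute when $n$ is small, and whether the form of $R_1$ must be known to benefit from them.

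Likelihood estimation of Kronecker covariances is treated by Dutilleul (1999) and Srivastava et al. (2008). Efron (2009) and McCormack and Hoff (2023) show that moment estimators of one factor lose information when the other has dispersed eigenvalues. The latter authors also give an estimator that is efficient for fixed dimensions. Franks et al. (2021) prove that an unstructured nuisance factor limits the attainable accuracy. In our notation, with $P$ fixed, the squared error cannot be of smaller order than $1/\{m\min(m,L)\}$, so the benefit of further measurements stops once $L$ is of order $m$.

For a Toeplitz factor, one can try to estimate it and whiten the data. Cai et al. (2013) and Klockmann and Krivobokova (2023) estimate Toeplitz matrices with smooth spectral densities. Tian and Yao (2020) justify whitening under long memory, assuming a spectral density bounded away from zero and many more than $\log^3L$ replicates. Eldar et al. (2019) allow arbitrary Toeplitz matrices, but measure error relative to the largest eigenvalue, which does not control the inverse.

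Here we assume only stationarity of $R_1$ and work with jointly Gaussian responses. We prove a lower bound for all estimators, and construct estimators that attain it uniformly in $L$ and $R_1$. The bounds agree to first order in $m$ for every number of periods, and to second order for two periods. To our knowledge, even the leading constant was not previously known uniformly over this class.

Section 2 defines the model, and Section 3 states the bounds. Section 4 examines moment estimators and non-Gaussian responses. Section 5 evaluates the bounds for the two trials, and Section 6 concludes. The main proofs are in Appendix A.

## 2. Crossover designs with stationary repeated measures

There are $n$ independent units in $S$ nonempty sequences, and $m=n-S\ge1$. Let $Y_{ij}\in\mathbb R^L$ contain the responses of unit $i$ in period $j$, and let $Y_i$ stack these vectors over the $P\ge2$ periods. Writing $l(i)$ for the sequence of unit $i$, we assume

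$$
Y_i\sim N_{PL}\big(\mu_{l(i)},\ \phi\,\Psi\otimes R_1\big). \tag{1}
$$

The means $\mu_1,\dots,\mu_S$ are unrestricted, so they accommodate any period, treatment, time and carryover effects. The dispersion $\phi>0$ and the positive definite correlation matrices $\Psi$ and $R_1$ are unknown.

Let $\mathcal T$ be the cone of positive definite symmetric $L\times L$ Toeplitz matrices. Stationarity means that $R_1\in\mathcal T$. We identify $\mathcal T$ with an open convex cone in $\mathbb R^L$ through the first row, and write $dT$ for Lebesgue measure on it. Throughout, $|\cdot|$ is the Euclidean or Frobenius norm.

Fix periods $j\ne j'$. The parameter of interest and its minimax risk are

$$
z=\operatorname{artanh}\psi_{jj'},\qquad 
\mathcal R=\inf_{\check z}\ \sup\ E(\check z-z)^2 .
$$

The infimum is over all estimators, and the supremum is over all parameters of (1).

Within each sequence, replace the response vectors by their average and their orthonormal Helmert contrasts. This gives $m$ independent $N(0,\phi\Psi\otimes R_1)$ vectors, independent of the averages. Collect their period-$j$ blocks in an $L\times m$ matrix $Z_j$, and put

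$$
U=\frac{Z_j+Z_{j'}}{\sqrt2},\qquad V=\frac{Z_j-Z_{j'}}{\sqrt2},\qquad T_0=\phi\sqrt{1-\psi_{jj'}^2}\,R_1 .
$$

Then

$$
U=e^{z/2}T_0^{1/2}\xi,\qquad V=e^{-z/2}T_0^{1/2}\xi', \tag{2}
$$

where $\xi,\xi'$ are independent standard Gaussian matrices. The pair $(z,T_0)$ ranges over $\mathbb R\times\mathcal T$.

If $R_1$ were known, we could use

$$
z^*=\frac12\log\frac{\operatorname{tr}(U^TR_1^{-1}U)}{\operatorname{tr}(V^TR_1^{-1}V)}=z+\log\frac{|\xi|}{|\xi'|}.
$$

Put $\nu=mL$. The error $z^*-z$ is half the logarithm of an $F_{\nu,\nu}$ variable. It has density $q(u)\propto\cosh^{-\nu}u$, and

$$
\operatorname{Var}(z^*)=\sum_{k\ge0}\frac{2}{(\nu+2k)^2}=\frac1\nu+\frac1{\nu^2}+O(\nu^{-3}). \tag{3}
$$

## 3. Between-period correlation matrix

The first result limits every possible estimator.

**Theorem 3.1.** *In model (1), let $m\ge1$ and $L\ge1$. If $P=2$, then*

$$
\mathcal R\ge\frac{m+1}{m^2L}.
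$$

*For every $P\ge2$, $\mathcal R\ge1/(mL+2\pi\sqrt{mL})$.*

*Proof.* See Appendix A.1. ∎

The proof shows that, after a change of coordinates, the Toeplitz model approximates a model with $L$ unrelated variances. This is an incidental parameter problem in the sense of Neyman and Scott (1948). Its information factor $m/(m+1)$ is that of the angular Gaussian model in dimension $2m$ (Tyler, 1987).

To approach the bound, we integrate out the within-period matrix. For $X\in\mathbb R^{L\times r}$ with $r\ge3$, define

$$
p_T(X)=\frac{\exp\{-\frac12\operatorname{tr}(X^TT^{-1}X)\}}{(2\pi)^{rL/2}(\det T)^{r/2}},
\qquad M_r(X)=\int_{\mathcal T}p_T(X)\,dT .
$$

The proposed estimator is

$$
\hat z=\frac1a\log\frac{M_m(V)}{M_m(U)},\qquad a=(m-2)L. \tag{4}
$$

It has no tuning parameter and requires no choice of within-period structure.

**Theorem 3.2.** *In model (1), let $m\ge3$, $L\ge1$ and $P\ge2$. At every parameter value, $\hat z$ is almost surely finite, $\hat z-z$ is symmetric about zero, and*

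$$
E\hat z=z,\qquad \operatorname{Var}(\hat z)\le\frac1{(m-2)L}.
$$

*Moreover,*

$$
E\exp\{\theta a(\hat z-z)\}\le\exp(a\theta\operatorname{artanh}\theta),\qquad|\theta|<1. \tag{5}
$$

*Proof.* See Appendix A.3. ∎

Integrating out nuisance parameters is classical (Berger et al., 1999), and the combination of a superharmonic marginal with Gaussian integration by parts is due to Stein (1981). The feature used here is that $\mathcal T$ is closed under addition. As a result, the single function $M_r$ is superharmonic in the whitened coordinates of every $T_0\in\mathcal T$.

Markov's inequality with $\theta=\tanh(t/2)$ gives

$$
\Pr(|\hat z-z|\ge t)\le2\exp\{-\tfrac12at\tanh(t/2)\},\qquad t>0,
$$

and hence confidence intervals that are valid in finite samples. Applying (4) to each pair of periods and setting $\hat\psi_{jj'}=\tanh\hat z$ gives $E|\hat\Psi-\Psi|^2\le P(P-1)/a$. If $\hat\Psi$ is indefinite, projecting it onto the convex set of correlation matrices does not increase this error.

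A correction to $\hat z$ closes the remaining gap.

**Theorem 3.3.** *There is an absolute constant $C$ such that, in model (1), for all $m\ge3$, $L\ge1$ and $P\ge2$,*

$$
\mathcal R\le\frac{m+1+Cm^{-1/2}\log^2m}{m^2L}.
$$

*Consequently, for $P=2$,*

$$
\mathcal R=\frac1{(m-1+o(1))L}\qquad\text{as }m\to\infty,\text{ uniformly in }L\ge1 .
$$

*Proof.* See Appendix A.4. ∎

By (3), the estimator that knows $R_1$ has an effective sample size of about $mL-1$. Without that knowledge, the best guaranteed size for two periods is about $mL-L$.

Theorem 3.2 also controls the cost of estimating $\Psi$ when treatments are compared through a summary measure, such as the area under the curve.

**Corollary 3.4.** *In model (1), let $P=2$ and $a=(m-2)L>2$. Fix $w\ne0$ in $\mathbb R^L$. Suppose that $(w^TY_{i1},w^TY_{i2})^T$ has mean $X_{l(i)}\beta$, where the stacked design matrix has full column rank. Let $\hat\beta(\Psi')$ be the generalized least squares estimator from these summaries with working correlation $\Psi'$. Then $\hat\beta(\hat\Psi)$ is unbiased, and*

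$$
\operatorname{Var}\hat\beta(\hat\Psi)\preceq\frac a{a-2}\operatorname{Var}\hat\beta(\Psi).
$$

*Proof.* See Appendix A.3. ∎

## 4. Comparison study

The estimator of Cruz et al. averages bilinear forms in the residuals of two periods, with the fitted $R_1$ as weight matrix. With standardized residuals, the printed formula converges to $\psi_{jj'}\operatorname{tr}(R_1^2)$, so it needs a normalization. Dividing by the mean of the two corresponding diagonal terms leads, in our setting, to the case $W=R_1$ of

$$
\hat z_W=\frac12\log\frac{\operatorname{tr}(U^TWU)}{\operatorname{tr}(V^TWV)}.
$$

For fixed $L$ and positive definite $W$, the delta method gives

$$
\sqrt m\,(\hat z_W-z)\xrightarrow{d}N(0,1/L_W),\qquad
L_W=\frac{\{\operatorname{tr}(WR_1)\}^2}{\operatorname{tr}\{(WR_1)^2\}}. \tag{6}
$$

The limit is unchanged if $W$ is replaced by a consistent estimate. Thus $L_W$ is the effective number of measurements per period.

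Suppose that $R_1$ is exchangeable with fixed $\alpha\in(0,1)$. Its eigenvalues are $1+(L-1)\alpha$ and $1-\alpha$, the latter repeated $L-1$ times. With $W=R_1$, it follows that $L_W\to1$ as $L\to\infty$.

Weighting by the inverse repairs this when the fitted structure is correct, but not otherwise. For example, take

$$
(R_1)_{kk'}=\tfrac12\cos\{\pi(k-k')/2\}+\tfrac12\mathbf 1\{k=k'\}.
$$

Its lag-one correlation is zero, so an AR(1) fitted to that correlation gives $W=I$ in the limit. Since $\operatorname{tr}(R_1^2)\ge L^2/8$, we have $L_W\le8$ for every $L$. In both examples, Theorem 3.2 guarantees an effective number of at least $(1-2/m)L$.

These gains need more than marginal distributions and correlations. Let $Y_{i1}$ have any known law with correlation matrix $R_1$. Let $Y_{i2}=Y_{i1}$ with probability $\psi\in(0,1)$, and let $Y_{i2}$ be an independent copy otherwise. The correlation matrix is $\Psi\otimes R_1$.

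These data can be generated from $n$ Bernoulli$(\psi)$ variables and randomness that does not involve $\psi$. The binomial minimax bound (Lehmann and Casella, 1998, Section 5.1) therefore gives

$$
\sup_\psi E(\check\psi-\psi)^2\ge\frac1{4(\sqrt n+1)^2}
$$

for every estimator and every $L$. This holds even if each period is separately Gaussian.

## 5. Application

Both trials in Table 1 have $m=6$. Cruz et al. selected exchangeable within-period matrices for them. Table 2 evaluates the bounds under model (1) at the sizes of these trials. It is not a reanalysis of the data.

| | Blood pressure | Dairy cattle |
|---|---|---|
| Reported $\hat\alpha$ | 0.4958 | 0.5610 |
| $L_W$ for $W=R_1$ | 1.16 of 10 | 1.17 of 3 |
| Moment estimator, approximate error $(nL_W)^{-1/2}$ | 0.27 | 0.33 |
| Error of $\hat z$, at most (Theorem 3.2) | 0.159 | 0.289 |
| Worst-case error of any estimator, at least (Theorem 3.1) | 0.095 | 0.254 |

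*Table 2. Root mean squared errors for the Fisher transform of a between-period correlation.*

The third row is the large-sample approximation (6) at the fitted exchangeable matrix. It uses $n$ in place of $m$, which favours the moment estimator. The fourth row is a finite-sample guarantee for every stationary $R_1$. For the dairy cattle design, no estimator can improve on that guarantee by more than 12%.

## 6. Conclusions

In the Gaussian Kronecker model, stationarity suffices to recover almost all the information that the repeated measures carry about $\Psi$. No selection among exchangeable, autoregressive and other stationary forms is needed for this purpose. For two periods, the worst-case cost of leaving the form unspecified is asymptotically about one unit, however many measurements are taken.

Several questions remain. The upper bounds need $m\ge3$, and the second-order lower bound is proved only for two periods. That bound uses nearly singular matrices, so smaller classes may have a smaller cost. Finally, (4) requires numerical integration, for which we give no complexity bound, and the corrected estimator of Theorem 3.3 serves to prove sharpness rather than to be used in small trials.

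## Appendix A

All constants in $O(\cdot)$ terms are absolute. In particular, they do not depend on $L$ or $T_0$.

### A.1. Proof of Theorem 3.1

**Diagonal limits of Toeplitz matrices.** Index coordinates by $0,\dots,L-1$, with coordinate vectors $e_0,\dots,e_{L-1}$. For $0<\varepsilon<1$ and $0\le l<L$, choose $\omega_l\in(0,\pi)$ such that $|e^{\mathrm i\omega_l}-1|=\varepsilon^{2(L-l)}$. Put

$$
c_l=\varepsilon^{l^2}\big(e^{\mathrm ik\omega_l}\big)_{k=0}^{L-1},\qquad T_{\varepsilon,l}=\operatorname{Re}(c_lc_l^*).
$$

Each $T_{\varepsilon,l}$ is Toeplitz and positive semidefinite. Define an invertible real triangular matrix $B_\varepsilon$ by

$$
(B_\varepsilon x)_j=\varepsilon^{j^2-2Lj}\sum_{k=0}^j(-1)^{j-k}\binom jk x_k .
$$

The binomial theorem gives

$$
|(B_\varepsilon c_l)_j|=\varepsilon^{l^2+j^2-2Lj}\,|e^{\mathrm i\omega_l}-1|^j=\varepsilon^{(j-l)^2}.
$$

Hence $B_\varepsilon T_{\varepsilon,l}B_\varepsilon^T\to e_le_l^T$ as $\varepsilon\to0$.

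For small $\varepsilon$, the sum $\sum_lT_{\varepsilon,l}$ is therefore positive definite. Then $T_\varepsilon(\lambda)=\sum_l\lambda_lT_{\varepsilon,l}$ belongs to $\mathcal T$ for every $\lambda\in(0,\infty)^L$, and

$$
B_\varepsilon T_\varepsilon(\lambda)B_\varepsilon^T\longrightarrow\operatorname{diag}(\lambda). \tag{7}
$$

The matrix $B_\varepsilon$ does not depend on $\lambda$.

**Reduction to the diagonal model.** Let $P=2$, and fix $K,\gamma>0$. Use the following independent priors:

- $z$ has density $K^{-1}\cos^2\{\pi z/(2K)\}$ on $[-K,K]$;
- $T_0=T_\varepsilon(\lambda)$, where the $1/\lambda_l$ are independent gamma variables with shape $\gamma$ and rate $1/2$;
- the sequence means are $N(0,\tau I)$.

The Bayes risk is at most $\mathcal R$. We may restrict estimators to $[-K,K]$, so the loss is bounded by $4K^2$.

The data are equivalent to $(U,V)$ together with the sequence averages. Given $(z,T_0)$, the averages are independent of $(U,V)$. As $\tau\to\infty$, the total variation distance between their law and $N(0,\tau I)$ tends to zero. By dominated convergence, $\mathcal R$ is at least the Bayes risk based on $(U,V)$ alone.

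Next let $\varepsilon\to0$. By (7), for each $(z,\lambda)$ the law of $(B_\varepsilon U,B_\varepsilon V)$ converges in total variation to the law with independent rows

$$
u_l\sim N_m(0,e^z\lambda_lI),\qquad v_l\sim N_m(0,e^{-z}\lambda_lI).
$$

By dominated convergence again, $\mathcal R$ is at least the Bayes risk in this diagonal model.

**The information bound.** After integrating out $\lambda$, the pairs $(u_l,v_l)$ are independent given $z$, each with density proportional to

$$
\big(1+e^{-z}|u|^2+e^z|v|^2\big)^{-(m+\gamma)}.
$$

The normalizing constant does not depend on $z$. The absolute value of the score is thus at most

$$
(m+\gamma)\frac{\big|e^{-z}|u|^2-e^z|v|^2\big|}{e^{-z}|u|^2+e^z|v|^2}=(m+\gamma)|2B-1|,
$$

where $B\sim\operatorname{Beta}(m/2,m/2)$. Since $E(2B-1)^2=1/(m+1)$, the total Fisher information is at most $L(m+\gamma)^2/(m+1)$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by the reciprocal of the mean Fisher information plus the information of the prior. The latter is $\pi^2/K^2$. Hence

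$$
\mathcal R\ge\left\{\frac{L(m+\gamma)^2}{m+1}+\frac{\pi^2}{K^2}\right\}^{-1}.
$$

Letting $\gamma\to0$ and $K\to\infty$ proves the first assertion.

For general $P$, fix $\phi=1$ and $R_1=I$, and set all other between-period correlations to zero. Remove the sequence averages as above. The information for $z$ is $\nu(1+\tanh^2z)\le\nu(1+K^2)$. The same inequality, with $K^2=\pi/\sqrt\nu$, proves the second assertion. ∎

### A.2. The integrated likelihood

**Lemma A.1.** *If $r\ge3$ and $\varepsilon>0$, then*

$$
\int_{\{T\in\mathcal T:\ T\succeq\varepsilon I\}}(\det T)^{-r/2}\,dT<\infty .
$$

*Proof.* Let $(t_0,\dots,t_{L-1})$ be the first row of $T$. Let $\kappa_1,\dots,\kappa_{L-1}$ be its partial autocorrelations, and let $v_k$ be its prediction variance of order $k$. The coordinates $(t_0,\kappa)$ identify $\mathcal T$ with $(0,\infty)\times(-1,1)^{L-1}$ (Barndorff-Nielsen and Schou, 1973). The Durbin–Levinson recursion gives

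$$
v_0=t_0,\qquad v_k=v_{k-1}(1-\kappa_k^2),\qquad\det T=\prod_{k=0}^{L-1}v_k .
$$

It also shows that $t_k-\kappa_kv_{k-1}$ depends only on $t_0,\dots,t_{k-1}$. Therefore $dT=v_0\cdots v_{L-2}\,dt_0\,d\kappa$.

Replace $t_0$ by $v=v_{L-1}$. Since $v_k=v\prod_{j>k}(1-\kappa_j^2)^{-1}$,

$$
(\det T)^{-r/2}dT=v^{-L(r/2-1)-1}\prod_{j=1}^{L-1}(1-\kappa_j^2)^{j(r/2-1)-1}\,dv\,d\kappa .
$$

The condition $T\succeq\varepsilon I$ implies $v\ge\varepsilon$. On that region every factor is integrable, because $r>2$. ∎

Put $a_r=(r-2)L$. Since $\mathcal T$ is a cone of dimension $L$, the substitution $T\mapsto c^2T$ gives

$$
M_r(cX)=c^{-a_r}M_r(X),\qquad c>0. \tag{8}
$$

**Lemma A.2.** *Let $r\ge3$ and $T_0\in\mathcal T$. For $x\in\mathbb R^{L\times r}$, define*

$$
f(x)=\log M_r(T_0^{1/2}x),\qquad h(x)=f(x/|x|)=f(x)+a_r\log|x| .
$$

*Let $\xi,\xi'$ be independent standard Gaussian matrices. Then $f(\xi)$ is square integrable, $f$ and $h$ have weak gradients, and*

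$$
\operatorname{Var}f(\xi)\le\frac{a_r}2,\qquad E|\nabla h(\xi)|^2\le2(L-1). \tag{9}
$$

*For $|\theta|<1$,*

$$
Ee^{\theta\{f(\xi)-f(\xi')\}}\le e^{a_r\theta\operatorname{artanh}\theta},\qquad
Ee^{\theta\{h(\xi)-h(\xi')\}}\le e^{2L\theta\operatorname{artanh}\theta}. \tag{10}
$$

*Proof.* **Smoothing.** The set $\mathcal K=T_0^{-1/2}\mathcal TT_0^{-1/2}$ is an open convex cone in an $L$-dimensional space, and it contains $I$. With a suitable normalization of Lebesgue measure on that space, $e^{f(x)}=\int_{\mathcal K}p_T(x)\,dT$. For $t>0$, put

$$
F_t(x)=\int_{\mathcal K}p_{T+tI}(x)\,dT=\int_{\mathcal K+tI}p_T(x)\,dT,\qquad f_t=\log F_t .
$$

By Lemma A.1, $F_t(x)\le F_t(0)<\infty$.

The sets $\mathcal K+tI$ increase to $\mathcal K$ as $t\downarrow0$. Thus $F_t$ is nonincreasing in $t$, and $f_t\uparrow f$. Also $Ee^{f(\xi)}=F_1(0)<\infty$, so $f$ is finite almost everywhere.

On $\mathcal K+tI$ we have $T^{-1}\preceq I/t$. This justifies differentiation under the first integral, and shows that the first two spatial derivatives of $f_t$ grow at most polynomially. For $0<t\le1$, we also have

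$$
f_1(0)-|x|^2/2\le f_1(x)\le f_t(x)\le f_t(0). \tag{11}
$$

**Two differential inequalities.** The function $F_t$ solves the heat equation $\partial_tF_t=\frac12\Delta F_t$. As it is nonincreasing in $t$,

$$
\sigma_t:=-\frac{\Delta F_t}{F_t}=-\Delta f_t-|\nabla f_t|^2\ge0 .
$$

As in (8), $F_{c^2t}(cx)=c^{-a_r}F_t(x)$. Differentiation at $c=1$ gives

$$
x\cdot\nabla f_t=-a_r+t\sigma_t .
$$

Put $g_t=f_t+|x|^2/2$. Using $rL-a_r=2L$, we obtain for $0<t\le1$

$$
\begin{aligned}
\Delta f_t-x\cdot\nabla f_t+|\nabla f_t|^2&=a_r-(1+t)\sigma_t\le a_r,\\
\Delta g_t-x\cdot\nabla g_t+|\nabla g_t|^2&=2L-(1-t)\sigma_t\le2L .
\end{aligned}\tag{12}
$$

**Integration.** Let $(u,c)$ be either $(f_t,a_r)$ or $(g_t,2L)$, and evaluate all functions at $\xi$. For $|\theta|<1$, (11) shows that $e^{\theta u}$ times any polynomial is integrable. Gaussian integration by parts gives

$$
E\big[e^{\theta u}\big(\Delta u-\xi\cdot\nabla u+\theta|\nabla u|^2\big)\big]=0 .
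$$

Together with (12), this yields

$$
(1-\theta)\,E\big[e^{\theta u}|\nabla u|^2\big]\le c\,Ee^{\theta u}. \tag{13}
$$

We now use Herbst's argument (Ledoux, 2001, Chapter 5). Let $\Lambda(\theta)=\log Ee^{\theta u}$. The Gaussian logarithmic Sobolev inequality $\operatorname{Ent}(F^2)\le2E|\nabla F|^2$, applied to $F=e^{\theta u/2}$, and (13) give

$$
\frac d{d\theta}\frac{\Lambda(\theta)}\theta\le\frac c{2(1-\theta)} .
$$

The function $\Lambda(\theta)/\theta$ extends smoothly through zero. Integrating over $[-\theta,\theta]$, for $0<\theta<1$, gives

$$
\Lambda(\theta)+\Lambda(-\theta)\le c\,\theta\operatorname{artanh}\theta. \tag{14}
$$

Both sides are even in $\theta$, so (14) holds for $|\theta|<1$.

At $\theta=0$, (13) gives $E|\nabla f_t|^2\le a_r$. The function $f_t$ is even, so its Hermite expansion has no term of degree one. A term of degree $k$ contributes $k$ times its variance to $E|\nabla f_t|^2$. Hence $\operatorname{Var}f_t\le a_r/2$.

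**Passage to the limit.** Fatou's lemma gives $E\{f(\xi)-f(\xi')\}^2\le a_r$. So $f(\xi)$ is square integrable, with variance at most $a_r/2$.

Since $f_1\le f_t\le f$, we have $f_t\to f$ in Gaussian $L^2$. The gradients are bounded in that space. By weak compactness, $f$ has a weak gradient and $E|\nabla f|^2\le a_r$.

The function $h$ is homogeneous of degree zero, so $\nabla h$ is orthogonal to $x$. Since $\nabla f=\nabla h-a_rx/|x|^2$ and $E|\xi|^{-2}=1/(rL-2)$,

$$
E|\nabla h|^2\le a_r-\frac{a_r^2}{rL-2}=\frac{2(L-1)a_r}{rL-2}\le2(L-1).
$$

This proves (9).

Finally, (14) and Fatou's lemma give the first inequality in (10). They also give the second with $g=f+|x|^2/2$ in place of $h$. Now $g-h$ depends only on $|x|$, whereas $h$ depends only on $x/|x|$. Thus $g(\xi)-g(\xi')$ is the sum of $h(\xi)-h(\xi')$ and an independent symmetric variable. The moment generating function of the latter is at least one, and the second inequality follows. ∎

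### A.3. Proofs of Theorem 3.2 and Corollary 3.4

Take $r=m$ in Lemma A.2. By (2) and (8),

$$
\hat z-z=\frac{f(\xi')-f(\xi)}a .
$$

This is finite almost surely and symmetric. By (9), its variance is at most $1/a$, and (10) gives (5). This proves Theorem 3.2. ∎

For the corollary, note that for fixed $\Psi'$, the estimator $\hat\beta(\Psi')$ depends only on the sequence averages. These are independent of $\hat\Psi$. Hence $\hat\beta(\hat\Psi)$ is conditionally unbiased given $\hat\Psi$.

After multiplying the summaries by $\hat\Psi^{-1/2}$, this estimator becomes ordinary least squares. Its conditional covariance is the one computed from an error covariance proportional to $I_n\otimes\hat\Psi^{-1/2}\Psi\hat\Psi^{-1/2}$, whose condition number is $e^{2|\hat z-z|}$.

The matrix Kantorovich inequality (Marshall and Olkin, 1990) states that, if $Q^TQ=I$ and $B\succ0$ has condition number $c$, then

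$$
Q^TBQ\preceq\frac{(c+1)^2}{4c}(Q^TB^{-1}Q)^{-1}.
$$

The conditional covariance is therefore at most $\cosh^2(\hat z-z)\operatorname{Var}\hat\beta(\Psi)$. By symmetry and (5) with $\theta=2/a$,

$$
E\cosh^2(\hat z-z)=\frac{1+Ee^{2(\hat z-z)}}2\le\frac12\left(1+\frac{a+2}{a-2}\right)=\frac a{a-2}.
$$

This proves Corollary 3.4. ∎

### A.4. Proof of Theorem 3.3

Since $m^2/(m-2)\le m+6$, Theorem 3.2 covers any bounded range of $m$ after enlarging $C$. We may therefore assume that $m$ exceeds an absolute constant.

Put $N=2m$ and $A=\operatorname{diag}(I_m,-I_m)$, and write $\langle\cdot,\cdot\rangle$ for the trace inner product. For $X\in\mathbb R^{L\times N}$, define

$$
G(X)=\frac{X^TT_0^{-1}X}{\operatorname{tr}(X^TT_0^{-1}X)},\qquad\rho(X)=\langle A,G(X)\rangle .
$$

For $X_t=(e^{-t/2}U,\ e^{t/2}V)$, we have

$$
\rho(X_t)=\tanh(z^*-t). \tag{15}
$$

We first approximate $\rho$ without knowing $T_0$. We then use (15) to move $\hat z$ towards $z^*$.

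**Lemma A.3.** *Let $m\ge4$. There is a function $\hat\rho$, invariant under positive scaling and not depending on $T_0$, with the following property. If $X$ has $N$ independent $N_L(0,T_0)$ columns and $T_0\in\mathcal T$, then*

$$
E\{\hat\rho(X)-\rho(X)\}^2\le\frac{L-1+O(Lm^{-1/2})}{\nu^2}.
$$

*Proof.* **One entry of $G$.** Let $x_1,\dots,x_N$ be the columns of $X$, and put $r=N-1$. Define

$$
\eta(X)=-\frac1{a_r}\,x_1^T\nabla_{x_2}\log M_r(x_2,\dots,x_N).
$$

The weak gradient exists by Lemma A.2. By (8), we may choose a Borel version that is homogeneous of degree $-1$. Then $\eta$ is scale invariant and does not depend on $T_0$.

Write $x_i=T_0^{1/2}\xi_i$ and $\zeta=(\xi_2,\dots,\xi_N)$. With $h$ as in Lemma A.2,

$$
\eta-G_{12}=-\frac{\xi_1^T\nabla_{\xi_2}h(\zeta)}{a_r}+\frac{(\xi_1^T\xi_2)\,|\xi_1|^2}{|\zeta|^2(|\zeta|^2+|\xi_1|^2)}. \tag{16}
$$

The vector $\xi_1$ is independent of $\zeta$, and $h$ is symmetric in its $r$ columns. By (9), the first term has second moment at most $2(L-1)/(ra_r^2)$.

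For the second term, bound the denominator below by $|\zeta|^4$ and use

$$
E\big[(\xi_1^Ty)^2|\xi_1|^4\big]=(L+2)(L+4)|y|^2 .
$$

Its second moment is then at most

$$
\frac{(L+2)(L+4)}r\,E|\zeta|^{-6}=\frac{(L+2)(L+4)}{r(rL-2)(rL-4)(rL-6)}=O\!\left(\frac1{m^4L}\right).
$$

Substituting $r=2m-1$ and applying the triangle inequality in $L^2$ to (16), we obtain

$$
2N\,E(\eta-G_{12})^2\le\frac{L-1+O(Lm^{-1/2})}{\nu^2}. \tag{17}
$$

**Averaging over rotations.** The symmetric $N\times N$ matrices with trace zero form a space of dimension $p=(N-1)(N+2)/2$. The orthogonal group acts irreducibly on it by conjugation. Hence, for $B,B'$ in this space and Haar probability measure $d\Gamma$,

$$
\int\langle B,\Gamma B'\Gamma^T\rangle^2\,d\Gamma=\frac{|B|^2|B'|^2}p. \tag{18}
$$

Let $J=(e_1e_2^T+e_2e_1^T)/2$, where $e_1,e_2$ are the first two coordinate vectors of $\mathbb R^N$. Then $|J|^2=1/2$. Define

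$$
H(X)=2p\int\eta(X\Gamma)\,\Gamma J\Gamma^T\,d\Gamma,\qquad\hat\rho(X)=\langle A,H(X)\rangle,
$$

with $H=0$ on the null set where the integral does not converge absolutely.

By (18) and polarization, $\Gamma\mapsto\langle H(X),\Gamma J\Gamma^T\rangle$ is the orthogonal projection of $\Gamma\mapsto\eta(X\Gamma)$ onto the functions of the form $\Gamma\mapsto\langle B,\Gamma J\Gamma^T\rangle$. If $G^0=G-I/N$, then $G_{12}(X\Gamma)=\langle G^0(X),\Gamma J\Gamma^T\rangle$ already has this form. Projection does not increase norms, so

$$
\frac{|H(X)-G^0(X)|^2}{2p}\le\int\{\eta(X\Gamma)-G_{12}(X\Gamma)\}^2\,d\Gamma .
$$

Both $H$ and $G^0$ are conjugated by $\Gamma$ when $X$ is replaced by $X\Gamma$, and $X\Gamma$ has the same law as $X$. A second use of (18), with $|A|^2=N$, gives

$$
E(\hat\rho-\rho)^2=\frac Np\,E|H-G^0|^2\le2N\,E(\eta-G_{12})^2 .
$$

The lemma follows from (17). ∎

**The corrected estimator.** Recall that $q$ is the density of $z^*-z$. Set

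$$
b=\frac{\log m}{\sqrt\nu},\qquad\delta=\frac{4\sqrt L\log m}a,\qquad Q=\int_{-b}^bq(s)\,ds .
$$

For $|s|\le b$, let $\hat D(s)$ be the unique $u\in[-\delta,\delta]$ that minimizes

$$
\big|\tanh(s+u)+\hat\rho(X_{\hat z+s})\big| .
$$

Define

$$
\tilde z=\hat z-\frac1Q\int_{-b}^b\hat D(s)\,q(s)\,ds .
$$

This depends only on the data, $m$ and $L$.

Return to the notation of (2), and take $r=m$ in Lemma A.2. Put

$$
D=\hat z-z^*=\frac{h(\xi')-h(\xi)}a,\qquad
X(u)=T_0^{1/2}\left(e^{u/2}\frac{\xi}{|\xi|},\ e^{-u/2}\frac{\xi'}{|\xi'|}\right).
$$

The matrix $X_t$ is a positive multiple of $X(z^*-t)$. In particular, $X_{\hat z+s}$ is a positive multiple of $X(-s-D)$.

Thus $\tilde z-z^*$ depends only on the directions of $\xi$ and $\xi'$. These are independent of $z^*-z$, which has mean zero. It follows that

$$
E(\tilde z-z)^2=\operatorname{Var}(z^*)+E(\tilde z-z^*)^2. \tag{19}
$$

Let $\mathcal E(u)=\hat\rho(X(u))-\rho(X(u))$. The columns of $X_z$ are independent $N_L(0,T_0)$ vectors. The same independence of norms and directions, together with Lemma A.3, gives

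$$
E\int\mathcal E(u)^2q(u)\,du=E\{\hat\rho(X_z)-\rho(X_z)\}^2\le\frac{L-1+O(Lm^{-1/2})}{\nu^2}. \tag{20}
$$

**The event $|D|\le\delta$.** By (15), $-\rho(X_{\hat z+s})=\tanh(s+D)$. On this event, that value lies in the interval $[\tanh(s-\delta),\tanh(s+\delta)]$. The number $\tanh\{s+\hat D(s)\}$ is the projection of $-\hat\rho(X_{\hat z+s})$ onto the same interval. Therefore

$$
|\hat D(s)-D|\le\cosh^2(b+\delta)\,|\mathcal E(-s-D)| .
$$

Since $|(\log q)'(u)|\le\nu|u|$, we also have $q(s)\le e^{\nu\delta(b+\delta)}q(s+D)$ for $|s|\le b$. Jensen's inequality and the symmetry of $q$ now give

$$
(\tilde z-z^*)^2\le\frac{\cosh^4(b+\delta)\,e^{\nu\delta(b+\delta)}}Q\int\mathcal E(u)^2q(u)\,du. \tag{21}
$$

The definitions give $b+\delta=O(m^{-1/2}\log m)$ and $\nu\delta(b+\delta)=O(m^{-1/2}\log^2m)$. In terms of the gamma function,

$$
\int e^{\sqrt\nu u}q(u)\,du=\frac{\Gamma\{(\nu+\sqrt\nu)/2\}\,\Gamma\{(\nu-\sqrt\nu)/2\}}{\Gamma(\nu/2)^2}.
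$$

This is bounded for $\nu\ge3$, since it tends to $e^{1/2}$. Markov's inequality gives $1-Q=O(1/m)$. The factor before the integral in (21) is therefore $1+O(m^{-1/2}\log^2m)$.

**The event $|D|>\delta$.** Here $|\tilde z-z^*|\le|D|+\delta\le2|D|$. Put $W=a|D|/(2\sqrt L)$, so that the event is $W>2\log m$.

Apply (10) with $\theta=1/(2\sqrt L)$. As $\operatorname{artanh}\theta\le2\theta$, we get $Ee^W\le2e$. The function $w^2e^{-w}$ decreases for $w\ge2$, so

$$
E\big[(\tilde z-z^*)^2;\ |D|>\delta\big]\le\frac{16L}{a^2}\cdot2e\cdot\frac{4\log^2m}{m^2}=O\!\left(\frac{L\log^2m}{\nu^2m^2}\right). \tag{22}
$$

**Conclusion.** Combining (3) and (19)–(22),

$$
E(\tilde z-z)^2\le\frac1\nu+\frac1{\nu^2}+\frac{L-1+O(Lm^{-1/2}\log^2m)}{\nu^2}
=\frac{m+1+O(m^{-1/2}\log^2m)}{m^2L}.
$$

This holds at every parameter value and proves the upper bound. For $P=2$, Theorem 3.1 and the identity $m^2/(m+1)=m-1+1/(m+1)$ give the stated expansion of $\mathcal R$. ∎
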